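\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Miss}{\mathrm{Miss}}
\newcommand{\bPhi}{\bar{\Phi}}

\title{Correcting Conservative One-Sided $p$-values\\ with a Variance Bound in Place of Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ independent one-sided testing problems about means, each observed through $n$ replicates. Negative null means make the usual $p$-values conservative. Empirical Bayes methods regain power by fitting a Gaussian mixture to the null $z$-scores. We show that the Gaussian assumption can be dropped. We construct a procedure that controls the false discovery rate in finite samples when every hypothesis has its own unknown distribution, subject only to a known bound on the variance. Suppose that fourth moments are bounded and that the nonzero means do not concentrate near zero. Then, at rejection thresholds above a fixed positive constant, the procedure matches the oracle that knows the null distribution, up to a loss of order $\min(n,\log m)^{-1/2}$. No valid procedure improves this order in the worst case. Suppose further that $n/\log m\to\infty$, that the variances equal their bound, and that the nonzero means have a regular density with heavier than Gaussian tails. Then the leading constant can be made arbitrarily close to the best one possible under exactly Gaussian noise. The replicates are essential. In the worst case, procedures that use only the $z$-scores have a non-vanishing loss under the variance bound, and for $m\ge n$ they lose at least order $n^{-1/6}$ even with unit-variance, light-tailed noise. The results are theoretical, and the numerical constants in the procedure are large.
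\end{abstract}

\section{Introduction}

\subsection{Conservative $p$-Values and the Gaussian Assumption}
Let $Z_1,\dots,Z_m$ be test statistics with means $\mu_1,\dots,\mu_m$. We wish to test
\[
H_{0,i}:\mu_i\le 0\quad\text{vs.}\quad H_{1,i}:\mu_i>0,\qquad i\in[m],
\]
with false discovery rate (FDR; \citealp{bh}) at most $q\in(0,1)$. Write $\phi$ for the standard Gaussian density and $\bPhi$ for its upper tail. The usual $p$-value $\bPhi(Z_i)$ treats each null mean as zero, which wastes power when many are negative. \citet{seo} propose to use $1-F_0(Z_i)$ instead, where $F_0$ is the marginal distribution of the null statistics. They estimate $F_0$ as a Gaussian mixture and leave the FDR control of the resulting procedure open.

This approach asks much of the model $Z_i\sim N(\mu_i,1)$. Separating the null part of a Gaussian mixture from the non-null part is a deconvolution problem, and deconvolution amplifies small errors in the noise distribution. In applications, however, $Z_i$ summarizes finitely many non-Gaussian measurements, whose distribution changes from one hypothesis to the next. The statistics in the data analysis of \citet{seo}, for example, come from 31 or 42 samples. We ask whether conservativeness can be removed with guaranteed FDR control when the noise distributions are unknown, and how many replicates this takes.

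\subsection{Problem Setting}
Let $\mathcal P$ be the set of all distributions on $\mathbb R$ with variance at most one. We observe independent rows
\begin{equation}\label{model}
X_{i1},\dots,X_{in}\overset{\mathrm{i.i.d.}}{\sim}P_i\in\mathcal P,\qquad
Z_i=\frac1{\sqrt n}\sum_{j=1}^nX_{ij},\qquad \mu_i=\sqrt n\,\E X_{i1},\qquad i\in[m],
\end{equation}
where $m\ge2$. The $P_i$ may be skewed, discrete or heavy-tailed, and their variances may be unequal and unknown. Any known variance bounds reduce to \eqref{model} by rescaling. Some restriction of this kind is unavoidable \citep{bahadur}.

A procedure returns a rejection set $\R\subseteq[m]$, possibly using external randomization. Its false discovery proportion is $\mathrm{FDP}=|\{i\in\R:\mu_i\le0\}|/(|\R|\vee1)$. It is \emph{valid} on a family of distributions if $\mathrm{FDR}=\E[\mathrm{FDP}]\le q$ for all $P_1,\dots,P_m$ in that family.

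To measure power, we draw the $P_i$ independently from a prior $\Pi$ on $\mathcal P$. By \emph{Gaussian noise} we mean $P_i=N(\mu_i/\sqrt n,1)$, which gives the hierarchical model of \citet{seo}. With $\pi_0=\PP(\mu_i\le0)$, define
\[
V(t)=\PP(Z_i>t,\ \mu_i\le0)=\pi_0\{1-F_0(t)\},\qquad S(t)=\PP(Z_i>t),\qquad Q(t)=V(t)/S(t).
\]
The set $\R_t=\{i:Z_i>t\}$ has marginal FDR $Q(t)$. An oracle that knows $\Pi$ can therefore use any threshold $t$ whose \emph{margin}
\[
\Delta(t)=qS(t)-V(t)
\]
is nonnegative. This is the population version of the Benjamini--Hochberg (BH) procedure applied to $1-F_0(Z_i)$ at level $q/\pi_0$. We compare a procedure with the oracle through
\[
\Miss(t)=\E\left[\frac{|\R_t\setminus\R|}{|\R_t|\vee1}\right],
\]
the expected fraction of the discoveries in $\R_t$ that it misses. The question is how large a margin a valid procedure needs to make $\Miss(t)$ negligible. Throughout,
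\[
N=\min(n,\log m).
\]

\subsection{Existing Methods and Their Applicability}
Conditioning and discarding methods \citep{zhao,ellis,tianramdas} start from $p$-values that are already valid, as do the min-Storey estimators of \citet{gao}. In \eqref{model}, the quantity $\bPhi(Z_i)$ need not be a valid $p$-value. Methods that estimate the prior of the means \citep{sunmclain,gu,seo} take the noise distribution as known. So do the confidence intervals of \citet{iw} for related empirical Bayes quantities. \citet{barber} bound the FDR of BH when the $p$-values are valid only on average, as pooled-null $p$-values are.

Unknown noise has mostly been studied for point nulls. \citet{rv} determine when an oracle can be mimicked if the null is Gaussian with unknown parameters. \citet{ir} obtain finite-sample FDR control for empirical Bayes scores under a group invariance of the null. \citet{fhy} and \citet{liushao} identify $\log m=o(n^{1/3})$ as the range in which normal calibration of $t$-tests is reliable. Deconvolution from repeated measurements \citep{dhm} typically assumes one error distribution shared by all units.

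The closest precedent for our rate concerns binomial mixtures. \citet{tkv} and \citet{vinayak} show that a mixing distribution can be estimated in Wasserstein distance at rate $1/n$ when $n\lesssim\log m$, and at rate $(n\log m)^{-1/2}$ in a range of larger $n$. On the scale of the $z$-scores this is $N^{-1/2}$. Their likelihood is known, and they do not consider error control.

Several of our tools are also known. These are unbiased estimation of powers of a mean \citep{halmos}, Taylor expansion about a pilot estimate \citep[e.g.,][]{kl}, the median of means \citep{ny}, Beurling's extremal function \citep{vaaler}, and confidence envelopes for the FDP \citep{gw}. Our lower bounds use oscillating perturbations of the prior, following \citet{ch} and \citet{fan}.

\subsection{Our Contributions}
\begin{itemize}
\item We estimate $\pi_0(1-F_0)$ from above, with no model for the noise or the means. BH applied to the resulting $p$-values is valid on all of $\mathcal P$, for every $m$ and $n$ (Theorem~\ref{thm:valid}). The main step shows that a variance bound allows deconvolution with almost the Gaussian variance exponent (Lemma~\ref{lem:deconv}).

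\item If fourth moments are bounded and the nonzero means do not concentrate near zero, a margin of order $N^{-1/2}$ suffices at all thresholds above a fixed positive constant (Theorem~\ref{thm:upper}). In the worst case over this class, every valid procedure needs a margin of this order (Theorem~\ref{thm:lower}). In this sense, order $\log m$ replicates are necessary and sufficient to attain the Gaussian rate.

\item Suppose that $n/\log m\to\infty$, that the variances are one and the fourth moments bounded, and that the nonzero means have a regular density $g$ with heavier than Gaussian tails. Then the critical margin is $\pi g(0)\bPhi(t)/\sqrt{\log m}$. At Gaussian noise, knowing that the noise is Gaussian does not reduce it (Theorem~\ref{thm:sharp}).

\item These results cannot be obtained from the $z$-scores alone. A procedure that uses only $Z_1,\dots,Z_m$ and is valid on $\mathcal P$ can be forced to miss a fixed fraction of the oracle's discoveries. If validity is required only for unit-variance exponential noise of either sign, the worst-case loss is still at least of order $n^{-1/6}$ when $m\ge n$ (Theorem~\ref{thm:z}).
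\end{itemize}

\noindent\textbf{Outline.} Section~\ref{sec:methods} constructs the procedure. Section~\ref{sec:power} states the results on power and optimality. Section~\ref{sec:disc} discusses limitations. The proofs are in the appendices.

\section{Methods}\label{sec:methods}
Fix tuning constants $\eta\in(0,1/10]$ and $t_0\in(0,1]$, where $t_0$ is the smallest threshold considered. Define a bandwidth $T$, a degree $D$ and an error size $\kappa$ by
\begin{equation}\label{tuning}
T^2=\min\{(1-6\eta)\log m,\ 10^{-5}\eta^2n\},\qquad D=\lceil10^4T^2/\eta\rceil,\qquad \kappa=(t_0\eta T)^{-2}.
\end{equation}
Thus $T$ is of order $\sqrt N$. In Sections~\ref{sec:maj}--\ref{sec:be} we assume $T\ge1$. We call the first $n_1=\lfloor\eta n\rfloor$ entries of a row its \emph{pilot sample}, and the other $n_2=n-n_1$ its \emph{main sample}. This split is used only to estimate $V$. The statistic $Z_i$ uses the whole row.

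\subsection{A Smooth Upper Bound for the Null Tail}\label{sec:maj}
For $x>0$ and $v\ge0$, let $\Gamma(x,v)=\bPhi(x/\sqrt v)$, with $\Gamma(x,0)=0$. For $t\ge t_0$, put
\[
\Psi_{t,v}(y)=\begin{cases}\Gamma(t-y,v),&y\le0,\\ 2\Gamma(t,v)-\Gamma(t+y,v),&y>0.\end{cases}
\]
Then $0\le\Psi_{t,v}\le1$. A statistic with distribution $N(\mu,v)$ contributes $\Psi_{t,v}(\mu)\I(\mu\le0)$ to $V(t)$. This function of $\mu$ jumps at zero, so we replace it by a smooth one that is essentially larger.

We use Beurling's function
\[
B(x)=\Big(\frac{\sin\pi x}{\pi}\Big)^2\Big\{\sum_{k\ge0}\frac1{(x-k)^2}-\sum_{k\ge1}\frac1{(x+k)^2}+\frac2x\Big\}.
\]
It is entire of exponential type $2\pi$, and $B(0)=1$. Moreover $0\le B(x)-\operatorname{sgn}x\le2\{\sin(\pi x)/(\pi x)\}^2$ and $\int(B-\operatorname{sgn})=1$ \citep{vaaler}. Set $b(x)=\{1+B(-x/(2\pi))\}/2$ and $\varrho(x)=b(x)-\I(x\le0)$. Then $b$ has type one, and
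\begin{equation}\label{rho}
0\le\varrho(x)\le\min(1,4/x^2),\qquad\varrho(0)=0,\qquad\int\varrho=\pi.
\end{equation}
With the Jackson kernel $J(x)=\frac3{8\pi}\{\sin(x/4)/(x/4)\}^4$, define
\begin{equation}\label{udef}
u_{t,v}(y)=b\big((1-\eta)Ty\big)\int\Psi_{t,v}\Big(y-\frac{x}{\eta T}\Big)J(x)\,dx.
\end{equation}

\begin{lemma}\label{lem:maj}
For all $t\ge t_0$, $v\ge0$, $y\in\mathbb R$ and $j\ge0$, we have $|u_{t,v}^{(j)}(y)|\le2T^j$ and
\[
-3\kappa\le u_{t,v}(y)-\Psi_{t,v}(y)\I(y\le0)\le\varrho\big((1-\eta)Ty\big)\Psi_{t,v}(y)+6\kappa.
\]
\end{lemma}

\subsection{Deconvolution without a Noise Model}
Consider one row, and drop the index $i$. Form $4D+3$ disjoint blocks of size $\lfloor n_1/(4D+3)\rfloor$ from the pilot sample. Let $\hat\mu$ be $\sqrt n$ times the median of the block means. For $c\in\mathbb R$, put
\[
U_j(c)=\binom{n_2}{j}^{-1}\sum_{|A|=j}\ \prod_{l\in A}(\sqrt n\,X_l-c),
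\]
where $A$ ranges over subsets of the main sample. Whatever the distribution of the row, $\E U_j(c)=(\mu-c)^j$. For a smooth function $u$, we estimate $u(\mu)$ by
\begin{equation}\label{uhat}
\hat u=\sum_{j=0}^D\frac{u^{(j)}(\hat\mu)}{j!}\,U_j(\hat\mu).
\end{equation}

\begin{lemma}\label{lem:deconv}
Suppose that $|u^{(j)}|\le2T^j$ on $\mathbb R$ for all $j\ge0$. The function $u$ may depend on the pilot sample. Then, for every $P\in\mathcal P$,
\[
|\E\hat u-\E u(\mu)|\le T^{-2},\qquad \E\hat u^2\le16\exp\Big(\frac{T^2}{1-2\eta}\Big)\le16m^{1-4\eta}.
\]
\end{lemma}

For comparison, if $Z\sim N(\mu,1)$, the unbiased estimator of $e^{\mathrm iT\mu}$ is $e^{\mathrm iTZ+T^2/2}$, whose squared modulus is $e^{T^2}$. Lemma~\ref{lem:deconv} gives nearly the same exponent from two moments. Higher moments do not enter because \eqref{uhat} is affine in each observation of the main sample.

\subsection{A Normal Approximation Certified by the Data}\label{sec:be}
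The central limit theorem is not uniform over $\mathcal P$. The usual Berry--Esseen bound involves a third moment, which the data cannot bound from above. We use a truncated moment instead, which can be estimated by pooling the rows. Let $Y_{il}=X_{i,2l-1}-X_{i,2l}$, and put
\[
\hat v_i=\frac1{2\lfloor n_1/2\rfloor}\sum_{l\le n_1/2}\min(Y_{il}^2,n),\qquad
\Lambda_i=\frac1n\E\min(Y_{i1}^4,n^2),\qquad C_1=\frac{3\cdot10^4}{t_0^3\sqrt\eta}.
\]

\begin{lemma}\label{lem:be}
For every $P_i\in\mathcal P$ and $x\ge t_0$,
\[
|\PP(Z_i-\mu_i>x)-\E\,\Gamma(x,\hat v_i)|\le C_1\sqrt{\Lambda_i+1/n}.
\]
\end{lemma}

As an upper confidence bound for the average of the $\Lambda_i$, we use
\begin{equation}\label{Lhat}
\hat\Lambda=\frac{6H}m+\frac3{\sqrt m},\qquad H=\sum_{i=1}^m\sum_{l\le n/2}\min(Y_{il}^4/n^2,1).
\end{equation}
Lemmas~\ref{lem:maj}--\ref{lem:be} are proved in Appendix~\ref{app:lemmas}.

\subsection{Multiple Testing Procedure}
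Let $\hat u_{i,t}$ be the estimator \eqref{uhat} for row $i$, with $u=u_{t,\hat v_i}$. On the grid
$\mathcal T=\{t_0+j/T^2:j=0,\dots,\lceil T^3\rceil\}$, define
\begin{equation}\label{Vhat}
\hat V(t)=\frac1m\sum_{i=1}^m\hat u_{i,t}+C_1\sqrt{\hat\Lambda+1/n}+4\kappa+2m^{-\eta}.
\end{equation}
Also put $\hat S(t)=|\R_t|/m$ and $\delta=52T^3m^{-2\eta}$.

\begin{algorithm}[!htb]
\caption{One-sided multiple testing under a variance bound}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} Replicates $\{X_{ij}\}$; level $q$; tuning constants $\eta$ and $t_0$.
\State If $T<1$ or $\delta\ge q$, return $\R=\varnothing$.
\State Compute $\hat V(t)$ from \eqref{Vhat} for each $t\in\mathcal T$.
\State Set $\hat t=\min\{t\in\mathcal T:\hat V(t)\le(q-\delta)\hat S(t)\}$, with $\min\varnothing=\infty$.
\State \Return $\R=\{i:Z_i>\hat t\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:valid}
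For all $m$, $n$ and $P_1,\dots,P_m\in\mathcal P$, Algorithm~\ref{alg} satisfies
\[
\mathrm{FDR}\le q\qquad\text{and}\qquad\PP(\mathrm{FDP}>q)\le\delta.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\begin{remark}
Algorithm~\ref{alg} corrects the $p$-values, as \citet{seo} advocate. Its last two lines are BH at level $q-\delta$ applied to
$p_i^{\mathrm{EB}}=\min\{\hat V(t):t\in\mathcal T,\ t<Z_i\}$. These values already include the factor $\pi_0$. No part of the sample is assumed to consist only of nulls.
\end{remark}

\section{Power and Optimality}\label{sec:power}
The upper bounds in this section are proved in Appendix~\ref{app:upper}, and the lower bounds in Appendix~\ref{app:lower}.

\subsection{The Optimal Rate}
Let $\mathcal C(K)$ be the class of priors $\Pi$ on $\mathcal P$ under which the fourth central moment of $P_i$ is at most $K$ almost surely, and
\[
\PP(0<|\mu_i|\le x)\le Kx\qquad\text{for all }x>0.
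\]
Any proportion of the means may equal zero, and the shape of $P_i$ may depend on $\mu_i$ in any way. Algorithm~\ref{alg} does not use $K$.

\begin{theorem}\label{thm:upper}
There is a constant $C=C(K,\eta,t_0)$ such that, for all $m$, $n$, $\Pi\in\mathcal C(K)$ and $t\ge t_0$ with $\Delta(t)\ge CN^{-1/2}$, Algorithm~\ref{alg} satisfies
\[
\Miss(t)\le\PP(\R_t\not\subseteq\R)\le Cm^{-\eta}.
\]
\end{theorem}

For a distribution $G$ of the means, let $V_G,S_G,Q_G$ denote $V,S,Q$ under Gaussian noise. The next result compares Algorithm~\ref{alg} directly with the Gaussian oracle.

\begin{corollary}\label{cor}
Fix $G$, and suppose that $Q_G(t^*)=q$ for some $t^*\ge t_0$. Let $\Pi\in\mathcal C(K)$ have unit variances and $\mu_i\sim G$. Then Algorithm~\ref{alg} satisfies $\Miss(t^*)\le CN^{-1/2}$, where $C$ depends only on $G,q,K,\eta,t_0$.
\end{corollary}

\begin{theorem}\label{thm:lower}
For each $q\in(0,1)$ there are $c,N_0>0$ with the following property. If $N\ge N_0$ and $a\in[0,c]$, then there exist $\Pi\in\mathcal C(3)$ and $t\ge1$ with $\Delta(t)=aN^{-1/2}$ such that every procedure valid on $\mathcal P$ has
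\[
\Miss(t)\ge cN^{-1/2}.
\]
\end{theorem}

The prior in Theorem~\ref{thm:lower} has Gaussian noise when $n\ge\log m$, and two-point noise when $n<\log m$. In the second case the obstruction is a lack of identifiability, so adding hypotheses does not remove it.

\subsection{The Optimal Constant}
Fix $G=\pi_*\delta_0+g(\mu)\,d\mu$, where $\pi_*\in[0,1)$ and $\delta_0$ is the point mass at zero. We use two conditions.
\begin{itemize}
\item[(A1)] $g$ is bounded and is continuous at zero.
\item[(A2)] $\inf_\mu e^{\gamma\mu^2}g(\mu)>0$ for every $\gamma>0$.
\end{itemize}
Laplace and Student densities with any location and scale satisfy both.

\begin{theorem}\label{thm:sharp}
Let $m\to\infty$ along priors with $\mu_i\sim G$, where $G$ satisfies \textup{(A1)}. Suppose that thresholds $t_m\ge t_0$ converge to $t<\infty$, and that $\sqrt{\log m}\,\Delta(t_m)\to a$. Put
\[
a^*=\pi\,g(0)\,\bPhi(t).
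\]
\begin{itemize}
\item[(i)] Suppose that $n/\log m\to\infty$, that the variances equal one, and that the fourth central moments are at most $K$. If $a>a^*/(1-7\eta)$, then Algorithm~\ref{alg} has $\Miss(t_m)=O(m^{-\eta})$.
\item[(ii)] Suppose that \textup{(A2)} holds and that the noise is Gaussian, with $n$ arbitrary. If $a<a^*$, then every sequence of procedures valid for Gaussian noise has
\[
\liminf_{m\to\infty}\sqrt{\log m}\,\Miss(t_m)\ge a^*-a>0.
\]
\end{itemize}
\end{theorem}

Since $\eta$ may be arbitrarily small, validity on all of $\mathcal P$ requires the same leading margin as validity for Gaussian noise alone. The lower bounds are stated through $\Miss$ because the FDR is an expectation. A procedure can always lower its FDR by rejecting nothing with a small probability \citep[cf.][]{niewu}, and $\Miss$ charges for this.

\subsection{Procedures That Use Only the $z$-Scores}
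Let $\mathcal E\subset\mathcal P$ consist of the distributions of $\theta\pm(E-1)$, where $\theta\in\mathbb R$ and $E$ is standard exponential. All of them have variance one.

\begin{theorem}\label{thm:z}
Consider procedures that depend on the data only through $Z_1,\dots,Z_m$.
\begin{itemize}
\item[(i)] Let the noise be Gaussian, and let the distribution of the means be symmetric with no atom at zero. For all $m$, $n$ and $t>0$, every such procedure that is valid on $\mathcal P$ has
\[
\Miss(t)\ge2Q(t)-q-\{mS(t)\}^{-1/2}.
\]
\item[(ii)] For each $q$ there are $c,n_0>0$ with the following property. If $m\ge n\ge n_0$, then there exist $\Pi\in\mathcal C(9)$ supported on $\mathcal E$, and $t\ge1$ with $\Delta(t)=cn^{-1/6}$, such that every such procedure that is valid on $\mathcal E$ has $\Miss(t)\ge cn^{-1/6}$.
\end{itemize}
\end{theorem}

At a positive oracle threshold, where $Q(t)=q$, part (i) gives $\Miss(t)\ge q-o(1)$ as $m\to\infty$, however large $n$ is. By part (ii), the $z$-scores give a suboptimal rate even for light-tailed noise of known variance, whenever $n\to\infty$ and $n=o(\log^3m)$.

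\section{Conclusion and Discussion}\label{sec:disc}
Conservative one-sided $p$-values can be corrected, with finite-sample FDR control, under a variance bound alone. On the classes $\mathcal C(K)$ with $K\ge3$, the optimal loss against the oracle has order $\min(n,\log m)^{-1/2}$. To attain it in general, the correction must use the replicates rather than their averages.

The results have limitations. First, the numerical constants were chosen to keep the proofs short. They are so large that Algorithm~\ref{alg} makes no discoveries at ordinary sample sizes. The theorems determine what is statistically possible, and a practical version will need much tighter bounds.

Second, the loss is additive. Theorem~\ref{thm:upper} is informative only when the oracle rejects a fraction of the hypotheses that is at least of order $N^{-1/2}$.

Third, we assume independent rows and compare with an oracle that thresholds the unstudentized statistics $Z_i$. Studentized statistics and dependence between rows are not treated. We have also not determined the optimal constant when $n$ is of order $\log m$, or whether the exponent $1/6$ in Theorem~\ref{thm:z} is sharp.

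\begin{thebibliography}{99}\small
\bibitem[Bahadur and Savage(1956)]{bahadur} Bahadur, R.~R. and Savage, L.~J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
\bibitem[Barber and Samworth(2025)]{barber} Barber, R.~F. and Samworth, R.~J. (2025). False discovery rate control with compound p-values. arXiv:2507.21465.
\bibitem[Benjamini and Hochberg(1995)]{bh} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.
\bibitem[Carroll and Hall(1988)]{ch} Carroll, R.~J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. \emph{J. Amer. Statist. Assoc.} 83, 1184--1186.
\bibitem[Delaigle et~al.(2008)]{dhm} Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. \emph{Ann. Statist.} 36, 665--685.
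\bibitem[Ellis et~al.(2020)]{ellis} Ellis, J.~L., Pecanka, J. and Goeman, J.~J. (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. \emph{Biostatistics} 21, e65--e79.
\bibitem[Fan(1991)]{fan} Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.
\bibitem[Fan et~al.(2007)]{fhy} Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? \emph{J. Amer. Statist. Assoc.} 102, 1282--1288.
\bibitem[Gao and Roquain(2026)]{gao} Gao, Z. and Roquain, E. (2026). On min-Storey estimators for multiple testing and conformal novelty detection. arXiv:2603.17984.
\bibitem[Genovese and Wasserman(2004)]{gw} Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. \emph{Ann. Statist.} 32, 1035--1061.
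\bibitem[Gu and Koenker(2023)]{gu} Gu, J. and Koenker, R. (2023). Invidious comparisons: ranking and selection as compound decisions. \emph{Econometrica} 91, 1--41.
\bibitem[Halmos(1946)]{halmos} Halmos, P.~R. (1946). The theory of unbiased estimation. \emph{Ann. Math. Statist.} 17, 34--43.
\bibitem[Ignatiadis and Roquain(2026)]{ir} Ignatiadis, N. and Roquain, E. (2026). Empirical Bayes prepivoting under group invariance: false discovery rate control and moderated t-tests. arXiv:2609.26764.
\bibitem[Ignatiadis and Wager(2022)]{iw} Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{J. Amer. Statist. Assoc.} 117, 1149--1166.
\bibitem[Koltchinskii and Li(2023)]{kl} Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.
\bibitem[Liu and Shao(2014)]{liushao} Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. \emph{Ann. Statist.} 42, 2003--2025.
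\bibitem[Nemirovsky and Yudin(1983)]{ny} Nemirovsky, A.~S. and Yudin, D.~B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\bibitem[Nie and Wu(2023)]{niewu} Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.
\bibitem[Paditz(1989)]{paditz} Paditz, L. (1989). On the analytical structure of the constant in the nonuniform version of the Esseen inequality. \emph{Statistics} 20, 453--464.
\bibitem[Roquain and Verzelen(2022)]{rv} Roquain, E. and Verzelen, N. (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? \emph{Ann. Statist.} 50, 1095--1123.
\bibitem[Seo et~al.(2025)]{seo} Seo, K., Lim, J., Choi, H. and Jeong, J. (2025). Multiple testing of one-sided hypotheses with conservative $p$-values. arXiv:2512.24588.
\bibitem[Sun and McLain(2012)]{sunmclain} Sun, W. and McLain, A.~C. (2012). Multiple testing of composite null hypotheses in heteroscedastic models. \emph{J. Amer. Statist. Assoc.} 107, 673--687.
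\bibitem[Tian and Ramdas(2019)]{tianramdas} Tian, J. and Ramdas, A. (2019). ADDIS: an adaptive discarding algorithm for online FDR control with conservative nulls. \emph{NeurIPS} 32.
\bibitem[Tian et~al.(2017)]{tkv} Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. \emph{NeurIPS} 30.
\bibitem[Vaaler(1985)]{vaaler} Vaaler, J.~D. (1985). Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12, 183--216.
\bibitem[Vinayak et~al.(2019)]{vinayak} Vinayak, R.~K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. \emph{ICML} 36.
\bibitem[Zhao et~al.(2019)]{zhao} Zhao, Q., Small, D.~S. and Su, W. (2019). Multiple testing when many $p$-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. \emph{J. Amer. Statist. Assoc.} 114, 1291--1304.
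\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs of Lemmas~\ref{lem:maj}--\ref{lem:be}}\label{app:lemmas}
For $z\ge0$ we have $z\phi(z)\le1/4$ and $z^3\phi(z)\le1/2$. Differentiating $\Gamma$ therefore gives
\begin{equation}\label{gam}
|\partial_x\Gamma|\le\frac1{4x},\qquad|\partial_x^2\Gamma|\le\frac1{2x^2},\qquad|\partial_v\Gamma|\le\frac1{4x^2}.
\end{equation}
When $T\ge1$, \eqref{tuning} gives $\eta n\ge10^6$ and $D\le\eta n/10+1$. Hence
\begin{equation}\label{sizes}
4D+3\le\eta n,\qquad n_2-D\ge(1-2\eta)n,\qquad\lfloor n_1/2\rfloor\ge\eta n/4.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:maj}]
The kernel $J$ is an even probability density of exponential type one, and $\int x^2J(x)\,dx=12$. Let $\tilde\Psi(y)$ denote the integral in \eqref{udef}. It takes values in $[0,1]$ and has type at most $\eta T$. Since $0\le b\le2$, the function $u_{t,v}$ is bounded by $2$ and has type at most $T$. Bernstein's inequality gives the bounds on its derivatives.

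The function $\Psi_{t,v}$ is continuously differentiable. By \eqref{gam}, its derivative is Lipschitz with constant $1/(2t_0^2)$. Taylor's formula and the symmetry of $J$ give
\[
|\tilde\Psi-\Psi_{t,v}|\le\frac12\cdot\frac1{2t_0^2}\cdot\frac{12}{(\eta T)^2}=3\kappa.
\]
The lower bound now follows from $u_{t,v}(y)\ge\I(y\le0)\tilde\Psi(y)$. The upper bound follows from $u_{t,v}(y)\le b((1-\eta)Ty)\Psi_{t,v}(y)+6\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deconv}]
\emph{Step 1. Moments of the pilot error.}
Put $k=4D+3\le7D$ and $d=|\hat\mu-\mu|$. By \eqref{sizes}, each block has size at least $\eta n/(2k)$. So $\sqrt n$ times a block mean has variance at most $s^2:=14D/\eta$. If $d>2sy$, then at least $(k+1)/2$ of these scaled means are more than $2sy$ from $\mu$. By Chebyshev's inequality and a union bound,
\[
\PP(d>2sy)\le2^k(2y)^{-(k+1)}\le y^{-(k+1)}.
\]
Thus $\E\{d/(2s)\}^r\le1+r/(k+1-r)\le2$ for $0\le r\le2D+2$. Also $(2sT)^2=56DT^2/\eta\le56D^2/10^4\le(D/11)^2$. Hence
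\begin{equation}\label{mom}
\E(Td)^r\le2(D/11)^r,\qquad0\le r\le2D+2.
\end{equation}

\emph{Step 2. Bias.}
Let $p$ be the Taylor polynomial of $u$ of degree $D$ at $\hat\mu$. Given the pilot sample, $\hat u$ has mean $p(\mu)$. For $0\le j\le D$, Taylor's formula applied to $u^{(j)}$ gives
\begin{equation}\label{taylor}
|p^{(j)}(\mu)-u^{(j)}(\mu)|\le2T^jR_j,\qquad R_j=\frac{(Td)^{D+1-j}}{(D+1-j)!}.
\end{equation}
By \eqref{mom}, the bias is at most $2\E R_0\le4(e/11)^{D+1}\le2e^{-D}\le T^{-2}$.

\emph{Step 3. Second moment.}
A symmetric polynomial that is affine in each variable is determined by its restriction to the diagonal. When $\sqrt nX_l=y$ for all $l$ in the main sample, $U_j(c)$ equals $(y-c)^j$. Expanding $p$ about $\mu$ therefore gives
\[
\hat u=\sum_{j=0}^D\frac{p^{(j)}(\mu)}{j!}\,U_j(\mu).
\]
The $U_j(\mu)$ are orthogonal and independent of the pilot sample. With $\rho=1/(1-2\eta)$, \eqref{sizes} gives $\E U_j(\mu)^2\le n^j/\binom{n_2}j\le j!\rho^j$. By \eqref{taylor},
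\[
\E\hat u^2\le8\sum_{j=0}^D\frac{(\rho T^2)^j}{j!}\,(1+\E R_j^2).
\]
The inequality $x^r/r!\le e^{ex-r}$ and \eqref{mom} give $\E R_j^2\le2\exp\{2eD/11-2(D+1-j)\}$. Hence
\[
\sum_{j=0}^D\frac{(\rho T^2)^j}{j!}\,\E R_j^2\le2\exp\{2eD/11-2D+e^2\rho T^2\}\le2e^{-D}\le1,
\]
because $2e/11\le1/2$ and $e^2\rho T^2\le D/2$. Thus $\E\hat u^2\le16e^{\rho T^2}$. Finally, $(1-6\eta)/(1-2\eta)\le1-4\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:be}]
Drop the index $i$. Write $\varepsilon_j=X_j-\E X_j$ and $Y=\varepsilon_1-\varepsilon_2$, and put
\[
v=\tfrac12\E\min(Y^2,n),\qquad\lambda=n\,\E\min(\varepsilon_1^4/n^2,1).
\]
The event $|\varepsilon_2|\le\sqrt2$ has probability at least $1/2$ and is independent of $\varepsilon_1$. On it, $\varepsilon_1^4\le8Y^4+32$. Hence
\begin{equation}\label{lam}
\lambda\le16\Lambda+64/n.
\end{equation}
We claim that
\begin{equation}\label{beclaim}
|\PP(Z-\mu>x)-\Gamma(x,v)|\le2053\,t_0^{-3}\sqrt\lambda.
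\end{equation}
We may assume $\sqrt\lambda\le t_0/8$, since otherwise the right side exceeds one.

Let $\varepsilon_j'=\varepsilon_j\I(|\varepsilon_j|\le\sqrt n/2)$, with mean $a$ and variance $v'$. Let $p=\PP(|\varepsilon_1|>\sqrt n/2)$, so that $np\le16\lambda$. The Cauchy--Schwarz inequality gives
\[
\sqrt n|a|\le\sqrt{np}\le4\sqrt\lambda\le x/2,\qquad
\E|\varepsilon_1'-a|^3\le8\E|\varepsilon_1'|^3\le8\sqrt{n\lambda}.
\]
The variables $\min(Y^2,n)$ and $(\varepsilon_1'-\varepsilon_2')^2$ lie in $[0,n]$. They agree unless $\varepsilon_1$ or $\varepsilon_2$ is truncated. So $|v-v'|\le np\le16\lambda$.

Let $W=n^{-1/2}\sum_j(\varepsilon_j'-a)$ and $y=x-\sqrt na\ge x/2$. The nonuniform Berry--Esseen inequality \citep{paditz} implies
\[
|\PP(W>y)-\Gamma(y,v')|\le\frac{32\,\E|\varepsilon'_1-a|^3}{\sqrt n\,y^3}\le2048\,t_0^{-3}\sqrt\lambda.
\]
Next, $|\PP(Z-\mu>x)-\PP(W>y)|\le np\le2\sqrt\lambda$. By \eqref{gam},
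\[
|\Gamma(y,v')-\Gamma(x,v)|\le2\sqrt\lambda/x+4\lambda/x^2\le3\sqrt\lambda/t_0.
\]
These three bounds prove \eqref{beclaim}.

Finally, $\E\hat v=v$, and $\operatorname{Var}(\hat v)\le\Lambda/\eta$ by \eqref{sizes}. So \eqref{gam} gives $\E|\Gamma(x,\hat v)-\Gamma(x,v)|\le\sqrt{\Lambda/\eta}/(4t_0^2)$. Combining this with \eqref{lam} and \eqref{beclaim} proves the lemma.
\end{proof}

\section{Proofs of Validity and of the Upper Bounds}\label{app:upper}
Assume $T\ge1$. Put $T'=(1-\eta)T$ and $\gamma_i=C_1\sqrt{\Lambda_i+1/n}+4\kappa$. For fixed $P_i\in\mathcal P$ and $t\ge t_0$, Lemmas~\ref{lem:maj}--\ref{lem:be} and $T^{-2}\le\kappa$ give
\begin{equation}\label{sandwich}
-\gamma_i\le\E\hat u_{i,t}-\I(\mu_i\le0)\PP(Z_i>t)\le\varrho(T'\mu_i)\,\E\Psi_{t,\hat v_i}(\mu_i)+2\gamma_i.
\end{equation}
Here Lemma~\ref{lem:be} is applied with $x=t-\mu_i$, and only when $\mu_i\le0$.

Let $\bar\Lambda=m^{-1}\sum_i\Lambda_i$. The variable $H$ in \eqref{Lhat} is a sum of independent terms in $[0,1]$. So $\operatorname{Var}(H)\le\E H$, and $m\bar\Lambda/3\le\E H\le m\bar\Lambda/2$. With probability at least $1-m^{-1/2}$, Chebyshev's inequality gives $|H-\E H|\le m^{1/4}\sqrt{\E H}\le(\E H+\sqrt m)/2$. In that case
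\begin{equation}\label{Lgood}
\bar\Lambda\le\hat\Lambda\le5\bar\Lambda+6/\sqrt m.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
We may assume $T\ge1$ and $\delta<q$, since otherwise nothing is rejected. Let
$V_m(t)=m^{-1}|\{i:\mu_i\le0,\ Z_i>t\}|$. For each $t$, Lemma~\ref{lem:deconv} and Chebyshev's inequality give
\begin{equation}\label{cheb}
\PP\Big(\Big|\frac1m\sum_i(\hat u_{i,t}-\E\hat u_{i,t})\Big|>m^{-\eta}\Big)\le16m^{-2\eta},\qquad
\PP\big(|V_m(t)-\E V_m(t)|>m^{-\eta}\big)\le m^{-2\eta}.
\end{equation}
The grid has at most $3T^3$ points. Hence, with probability at least $1-\delta$, \eqref{Lgood} holds and neither deviation occurs anywhere on $\mathcal T$.

On this event, Jensen's inequality gives $m^{-1}\sum_i\gamma_i\le C_1(\hat\Lambda+1/n)^{1/2}+4\kappa$. The left inequality in \eqref{sandwich} then yields $V_m(t)\le\hat V(t)$ for all $t\in\mathcal T$. If anything is rejected, it follows that
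\[
\mathrm{FDP}=V_m(\hat t)/\hat S(\hat t)\le q-\delta.
\]
Off the event, $\mathrm{FDP}\le1$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Constants denoted by $C$ depend only on $K,\eta,t_0$. Since $T^2\le\log m$, we have $\delta\le Cm^{-\eta}$ and $m^{-\eta}\le CT^{-2}$. If $T<1$ or $\delta\ge q$, the hypothesis on $\Delta(t)$ is void for a large enough constant, because $\Delta(t)\le q$. So assume $T\ge1$ and $\delta<q$. The fourth-moment bound gives $\Lambda_i\le16K/n$.

Let $t'$ be the largest grid point not exceeding $t$. If $t\le\max\mathcal T$, then $t-t'\le T^{-2}$, and Lemma~\ref{lem:be} and \eqref{gam} give
\[
V(t')\le V(t)+C(n^{-1/2}+T^{-2}).
\]
Otherwise $t'\ge T$. The same bound then holds because $V(t')\le T^{-2}$ by Chebyshev's inequality.

Under $\Pi$ the rows are i.i.d., and the first bound in \eqref{cheb} remains true with unconditional expectations. Combine it with \eqref{Lgood}, the right inequality in \eqref{sandwich}, and Chebyshev's inequality for $\hat S(t)$. With probability at least $1-Cm^{-\eta}$, we obtain
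\[
\hat V(t')\le V(t)+L+C(n^{-1/2}+T^{-2}),\qquad\hat S(t')\ge\hat S(t)\ge S(t)-m^{-\eta},
\]
where $L=\E[\varrho(T'\mu_1)\Psi_{t',\hat v_1}(\mu_1)]$. On this event $\hat t\le t'\le t$, and so $\R_t\subseteq\R$, provided that
\begin{equation}\label{suff}
\Delta(t)\ge L+C(n^{-1/2}+T^{-2}).
\end{equation}
So far only the fourth-moment bound has been used. By \eqref{rho} and the second condition defining $\mathcal C(K)$,
\[
L\le\int_0^1\PP\Big(0<|\mu_1|\le\frac2{T'\sqrt y}\Big)dy\le\frac{4K}{T'}.
\]
Since $T$ is of order $\sqrt N$, the right side of \eqref{suff} is at most $CN^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We may assume that $N$ is large. The Berry--Esseen theorem gives $|V-V_G|+|S-S_G|\le Cn^{-1/2}$ uniformly. Under Gaussian noise, let $f_G$ be the density of $Z$, and let $\ell_G(z)=\PP(\mu\le0\mid Z=z)$. Since $0<q<1$, both nulls and non-nulls have positive probability, so $\ell_G$ is strictly decreasing. The number $q$ is an average of $\ell_G$ over $(t^*,\infty)$. Therefore
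\[
(qS_G-V_G)'(t^*)=f_G(t^*)\{\ell_G(t^*)-q\}>0.
\]
Theorem~\ref{thm:upper} thus applies at $t=t^*+AN^{-1/2}$ for a large constant $A$. It gives
$\Miss(t^*)\le Cm^{-\eta}+1-S(t)/S(t^*)=O(N^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
For large $m$ we have $T^2=(1-6\eta)\log m$, and hence $T'\ge(1-7\eta)\sqrt{\log m}$. Also $n^{-1/2}+T^{-2}=o(1/T)$. We verify \eqref{suff} at $t_m$, whose associated grid point $t_m'$ converges to $t$.

The variance is one and the fourth moment is bounded, so $|\E(\hat v_1\mid P_1)-1|\le8K/n$ and $\E(|\hat v_1-1|\mid P_1)\le Cn^{-1/2}$. By \eqref{gam} and $\varrho(0)=0$,
\[
T'L=\int\varrho(x)\,\Psi_{t_m',1}(x/T')\,g(x/T')\,dx+o(1).
\]
By \eqref{rho}, (A1) and dominated convergence, this tends to $\pi\bPhi(t)g(0)=a^*$. So \eqref{suff} holds for large $m$ when $a>a^*/(1-7\eta)$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}
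Each proof compares $\Pi$ with a second prior $\Pi'$, whose quantities carry a prime. A procedure that is valid on a family has FDR at most $q$ under every prior on that family.

\begin{lemma}\label{lem:two}
Suppose that a procedure uses data $O_1,\dots,O_m$, where $O_i$ is either the $i$-th row or $Z_i$, and that it has FDR at most $q$ under $\Pi'$. Let $\tau$ be the total variation distance between the laws of these data under $\Pi$ and $\Pi'$. Put $\ell_i'=\PP'(\mu_i\le0\mid O_i)$, and assume that
\begin{equation}\label{mono}
\ell_i'\ge Q'(t)\qquad\text{whenever }Z_i\le t.
\end{equation}
Then, under $\Pi$,
\[
\Miss(t)\ge Q'(t)-q-\tau-\{mS'(t)\}^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $M=|\R_t\setminus\R|/(|\R_t|\vee1)$. Let $\bar\ell$ be the average of $\ell_i'$ over $\R_t$, with $\bar\ell=0$ if $\R_t$ is empty. We claim that
\[
\frac1{|\R|\vee1}\sum_{i\in\R}\ell_i'\ge\min\{\bar\ell,Q'(t)\}-M.
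\]
If $\R\cap\R_t$ is empty, the right side is at most zero. Otherwise the average of $\ell'_i$ over $\R\cap\R_t$ is at least $\bar\ell-M$. Each remaining term is at least $Q'(t)$ by \eqref{mono}. This proves the claim.

Under $\Pi'$, the left side has expectation equal to the FDR. Given $|\R_t|=k\ge1$, the variable $\bar\ell$ is an average of $k$ independent variables in $[0,1]$ with mean $Q'(t)$. Hence
\[
\E'|\bar\ell-Q'(t)|\le\E'(1+|\R_t|)^{-1/2}\le\{mS'(t)\}^{-1/2}.
\]
It follows that $\E'M\ge Q'(t)-q-\{mS'(t)\}^{-1/2}$. Finally, $\E M\ge\E'M-\tau$.
\end{proof}

Condition \eqref{mono} holds whenever $\ell_i'$ is a nonincreasing function of $Z_i$. This is so for Gaussian noise, and for observations in $\{-1,1\}$. In both cases $Z_i$ is sufficient and has a monotone likelihood ratio. We also use that $Q'-q\ge V'-qS'$ whenever the right side is nonnegative.

\begin{lemma}\label{lem:lattice}
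Let $G$ satisfy \textup{(A1)} and \textup{(A2)}, and let $\gamma\in(0,1)$. There are $c>0$ and distributions $G'=G_m'$ of the means such that, under Gaussian noise, the densities of $Z_i$ satisfy $\chi^2(f_{G'}\|f_G)=O(m^{-1-c})$. Moreover, uniformly for $t$ in compact sets,
\[
V_{G'}(t)-V_G(t)=\frac{(1-\gamma)\pi g(0)\bPhi(t)+o(1)}{\sqrt{(1+2\gamma)\log m}}.
\]
\end{lemma}

\begin{proof}
By (A1) and (A2), for a large constant $A$,
\[
g_*(\mu):=(1-\gamma)g(0)\Big(\frac{\sin A\mu}{A\mu}\Big)^2e^{-\gamma\mu^2/2}\le g(\mu)\qquad\text{for all }\mu.
\]
Put $\omega=\sqrt{(1+2\gamma)\log m}$ and $h=2\pi/\omega$. Move the component $g_*$ onto a lattice, obtaining the positive measure
\[
\tilde G=G-g_*(\mu)\,d\mu+h\sum_{k\in\mathbb Z}g_*(kh)\,\delta_{kh}.
\]
By Poisson summation,
\[
f_{\tilde G}(z)-f_G(z)=\sum_{j\ne0}\int\phi(z-\mu)g_*(\mu)e^{\mathrm ij\omega\mu}\,d\mu.
\]
The function $\{\sin(A\mu)/(A\mu)\}^2$ is the characteristic function of a distribution on $[-2A,2A]$. Evaluating the Gaussian integrals therefore gives, for large $m$,
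\[
|f_{\tilde G}(z)-f_G(z)|\le C\exp\Big\{-\frac{\gamma z^2+(\omega-2A)^2}{2(1+\gamma)}\Big\}.
\]
By (A2), $f_G(z)\ge C^{-1}\exp\{-\gamma z^2/(2+2\gamma)\}$. Hence
\[
\int\frac{(f_{\tilde G}-f_G)^2}{f_G}\le Ce^{-(\omega-2A)^2/(1+\gamma)}=O(m^{-1-c}).
\]
In particular, $\tilde G$ has total mass $1+O(m^{-(1+c)/2})$. Its normalization $G'$ thus satisfies the stated $\chi^2$ bound.

Let $\psi(\mu)=g_*(\mu)\bPhi(t-\mu)$. Its second derivative is integrable, uniformly in $t$. The trapezoidal rule gives
\[
h\sum_{k\le0}\psi(kh)-\int_{-\infty}^0\psi=\frac h2\,\psi(0)+O(h^2).
\]
This is the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Apply Lemma~\ref{lem:two} with the prior from Lemma~\ref{lem:lattice}. Pinsker's inequality gives $\tau=O(m^{-c/2})$, and $S'-S=O(m^{-1/2})$. Therefore
\[
\sqrt{\log m}\,\{V'(t_m)-qS'(t_m)\}\to\frac{1-\gamma}{\sqrt{1+2\gamma}}\,a^*-a.
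\]
Now let $\gamma\downarrow0$.
\end{proof}

\noindent\textbf{Adjusting the margin.} The next two proofs use the following device. Let $\Pi_0$ and $\Pi_1$ be priors, which may depend on $n$. Suppose that under $\Pi_0$ we have $\mu=0$, and $Z$ converges in law to $N(0,1)$. Suppose that under $\Pi_1$ the pair $(\mu,Z-\mu)$ converges in law to $G_1\otimes N(0,1)$, where $G_1$ has a positive density. Since
\[
Q_{G_1}(t)\le\frac{\bPhi(t)}{G_1([1,\infty))\,\bPhi(t-1)}\to0\qquad(t\to\infty),
\]
we can fix $t\ge1$ with $Q_{G_1}(t)<q$.

The margin of $\Pi=w\Pi_0+(1-w)\Pi_1$ at $t$ is affine in $w$. Its limit is positive at $w=0$ and negative at $w=1$. For large $n$ we can therefore choose $w$ to give $\Delta(t)$ any prescribed small value. As $n\to\infty$ and this value tends to zero, $w$ converges to some $w_\infty\in(0,1)$. The limiting distribution $G_\infty=w_\infty\delta_0+(1-w_\infty)G_1$ satisfies $Q_{G_\infty}(t)=q$. We will perturb only $\Pi_1$, and set $\Pi'=w\Pi_0+(1-w)\Pi_1'$.

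\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $w$ so that $\Delta(t)=aN^{-1/2}$. By Lemma~\ref{lem:two}, it suffices to construct priors satisfying \eqref{mono} for which
\[
V'(t)-V(t)\ge3cN^{-1/2},\qquad|S'(t)-S(t)|+\tau=o(N^{-1/2}).
\]

\emph{Case 1: $n\ge\log m$.}
Use Gaussian noise, and let $G_1$ be the standard Cauchy distribution. Then $\Pi\in\mathcal C(3)$. Take $\Pi_1'$ from Lemma~\ref{lem:lattice}. Mixing both priors with $\Pi_0$ does not increase the $\chi^2$ divergence, so both requirements hold.

\emph{Case 2: $n<\log m$.}
Let the observations take values in $\{-1,1\}$, with mean $\sin\alpha$, where $|\alpha|\le\pi/2$. Under $\Pi_0$, set $\alpha=0$. Under $\Pi_1$ and $\Pi_1'$, give $\alpha$ the densities
\[
r(\alpha)=c_n\cos^{2n}\alpha\qquad\text{and}\qquad(1-\sin k\alpha)\,r(\alpha),\qquad k=4n+1.
\]
The normalizing constant $c_n=4^n/\{\pi\binom{2n}n\}$ lies in $[\sqrt{n/\pi},\,2\sqrt n/\pi]$. Under $\Pi_1$, the mean $\mu=\sqrt n\sin\alpha$ has density at most $2/\pi$ and converges in law to $N(0,1/2)$. The fourth central moments are at most $4/3$. So $\Pi\in\mathcal C(3)$, and the central limit theorem allows us to adjust the margin.

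The probability of any row is a polynomial $R(\sin\alpha)$ with $\deg R\le n$. The product $R(\sin\alpha)r(\alpha)$ is a trigonometric polynomial of degree at most $3n<k$, so it is orthogonal to $\sin k\alpha$ over a full period. Since $k$ is odd, the integrand is invariant under $\alpha\mapsto\pi-\alpha$. Its integral over $[-\pi/2,\pi/2]$ therefore vanishes as well. Thus the data have the same law under $\Pi$ and $\Pi'$, so $\tau=0$ and $S'=S$.

Let $\psi(\alpha)=r(\alpha)\PP_\alpha(Z>t)$. Both factors are nondecreasing on $[-\pi/2,0]$, and $\psi(-\pi/2)=0$. Integration by parts gives
\[
V'(t)-V(t)=\frac{1-w}k\int_{-\pi/2}^0(1-\cos k\alpha)\,\frac{d\psi}{d\alpha}\,d\alpha,
\]
with a nonnegative integrand. On $I=[-2/\sqrt n,-1/\sqrt n]$, the central limit theorem bounds $\PP_\alpha(Z>t)$ below by a positive constant. On the same interval, $dr/d\alpha$ is at least a positive constant times $n$. Finally, $\int_I(1-\cos k\alpha)\,d\alpha\ge n^{-1/2}-2/k$. Hence $V'(t)-V(t)$ is at least a positive constant times $n^{-1/2}$.
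\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:z}]
\emph{(i)} Let $G$ be the distribution of the means, and put $\beta=\int e^{-\mu^2/2}dG(\mu)<1$. By symmetry,
\[
f_G(z)/\phi(z)=\int\cosh(\mu z)\,e^{-\mu^2/2}\,dG(\mu).
\]
This ratio is increasing in $|z|$, with minimum $\beta$.

Define $\Pi'$ as follows. With probability $\beta$, let $P_i=N(0,1)$. Otherwise let $P_i$ be the point mass at $y/\sqrt n$, where $y$ has density $(f_G-\beta\phi)/(1-\beta)$. Then $Z_i$ still has density $f_G$, so $\tau=0$. The posterior null probability under $\Pi'$ equals $1$ for $z\le0$, and equals $\beta\phi(z)/f_G(z)$ for $z>0$. It is nonincreasing, so \eqref{mono} holds. For $t>0$,
\[
V(t)=\int_t^\infty\phi(z)\int_{\mu<0}e^{\mu z-\mu^2/2}\,dG(\mu)\,dz\le\frac\beta2\,\bPhi(t)=\frac12V'(t).
\]
Hence $Q'(t)\ge2Q(t)$, and Lemma~\ref{lem:two} gives the result.

\medskip
\emph{(ii) Step 1. The prior.}
Give each row one of the two signs in $\mathcal E$, with equal probabilities. Independently, let $\mu=0$ under $\Pi_0$, and let $\mu$ have the standard Cauchy density $g$ under $\Pi_1$. Choose $t$ and $w$ so that $\Delta(t)=cn^{-1/6}$, with $c$ fixed below. Then $\Pi\in\mathcal C(9)$.

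Let $f_\pm$ be the density of $Z-\mu$ given the sign. These densities are log-concave. They converge to $\phi$ pointwise and in $L^1$, by Stirling's formula and Scheff\'e's lemma. Their characteristic functions are
\[
(1+\omega^2/n)^{-n/2}e^{\mp\mathrm i\vartheta(\omega)},\qquad\vartheta(\omega)=\omega\sqrt n-n\arctan(\omega/\sqrt n).
\]
Let $\omega_n$ solve $\vartheta(\omega_n)=\pi/2$. Then $\omega_n\sim(3\pi/2)^{1/3}n^{1/6}$.

\emph{Step 2. A perturbation that leaves the law of $Z$ unchanged.}
Fix a smooth even probability density $\zeta$ supported in $[-1,1]$, and set
\[
d_\pm(\mu)=\mp\int\zeta(\omega-\omega_n)\,e^{\mathrm i\omega\mu\mp\mathrm i\vartheta(\omega)}\,d\omega.
\]
Convolution with $f_\pm$ multiplies $e^{\mathrm i\omega\mu}$ by $(1+\omega^2/n)^{-n/2}e^{\pm\mathrm i\vartheta(\omega)}$. Therefore
\begin{equation}\label{cancel}
d_+*f_++d_-*f_-=0.
\end{equation}
Also $\int d_\pm=0$ once $\omega_n>1$. We can write $d_\pm(\mu)=\mathrm ie^{\mathrm i\omega_n\mu}a_\pm(\mu)$, where
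\[
a_\pm(\mu)=\int\zeta(\xi)\,e^{\mathrm i\xi\mu}\,e^{\mp\mathrm i\{\vartheta(\omega_n+\xi)-\pi/2\}}\,d\xi.
\]
The first two derivatives of $\vartheta$ at $\omega>0$ are bounded by $\omega^2/\sqrt n$ and $2\omega/\sqrt n$. So $\vartheta(\omega_n+\xi)-\pi/2\to0$ in $C^2[-1,1]$. Let $a_0(\mu)=\int\zeta(\xi)e^{\mathrm i\xi\mu}d\xi$, a Schwartz function with $a_0(0)=1$. Two integrations by parts give
\begin{equation}\label{aconv}
\sup_\mu\,(1+\mu^2)\Big\{|a_\pm-a_0|+\Big|\frac{d}{d\mu}(a_\pm-a_0)\Big|\Big\}\to0.
\end{equation}
Hence there is a constant $\epsilon>0$ such that $\epsilon|d_\pm|\le g/2$ for all large $n$. Define $\Pi_1'$ by giving $\mu$ the density $g+\epsilon\operatorname{Re}d_\pm$ when the sign is $\pm$. By \eqref{cancel}, the law of $Z$ is unchanged, so $\tau=0$ and $S'=S$.

\emph{Step 3. The effect on $V$.}
Put $\psi_\pm(\mu)=a_\pm(\mu)\int_{t-\mu}^\infty f_\pm$. By \eqref{aconv}, $d\psi_\pm/d\mu$ converges in $L^1$. Integration by parts and the Riemann--Lebesgue lemma give
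\[
\int_{-\infty}^0\mathrm ie^{\mathrm i\omega_n\mu}\psi_\pm(\mu)\,d\mu
=\frac1{\omega_n}\Big\{\psi_\pm(0)-\int_{-\infty}^0e^{\mathrm i\omega_n\mu}\frac{d\psi_\pm}{d\mu}\,d\mu\Big\}
=\frac{\bPhi(t)+o(1)}{\omega_n}.
\]
Thus $V'(t)-V(t)=\{(1-w_\infty)\epsilon\bPhi(t)+o(1)\}/\omega_n$. This is at least $3cn^{-1/6}$ if $c$ is small enough. It follows that $Q'(t)-q\ge2cn^{-1/6}$, and also that $Q'(t)\to q$.

\emph{Step 4. Condition \eqref{mono}.}
Let $\ell_\pm'(z)$ be the posterior null probability under $\Pi'$, given $Z=z$ and the sign. It is nonincreasing in $z$, because $f_\pm$ is log-concave. By \eqref{aconv}, the convergence of $f_\pm$ and the Riemann--Lebesgue lemma,
\[
\ell_\pm'(t)\to\ell_{G_\infty}(t)>Q_{G_\infty}(t)=q,
\]
where $\ell_{G_\infty}$ is as in the proof of Corollary~\ref{cor}. The posterior null probability given $Z=z$ alone is a convex combination of $\ell_+'(z)$ and $\ell_-'(z)$. For large $n$ it therefore exceeds $Q'(t)$ at every $z\le t$.

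Since $m\ge n$, Lemma~\ref{lem:two} now gives $\Miss(t)\ge2cn^{-1/6}-O(n^{-1/2})\ge cn^{-1/6}$.
\end{proof}

\end{document}
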